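# ON THE SWITCHING TIMES NEEDED FOR THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## Introduction.

A proof of the maximum principle has to produce admissible controls which satisfy the equality constraints exactly. In Hoàng Tụy's derivation [1] they come from a hypothesis of Halkin and Neustadt [2]: the family $F$ of right-hand sides of the equation

$$\dot x(t)=f(x(t),t),\qquad f\in F,$$

is convex-under-switching, that is, one may pass from one member of $F$ to another at any instant. The switching times can then be moved continuously, and a fixed point theorem applies. Suppose now that switching is permitted only at the instants of a given set $\Theta\subset(0,1)$. *For which sets $\Theta$ does the maximum principle survive?*

We study this question on a fixed time interval, with finitely many strictly differentiable cost and constraint functionals. Section 1 contains a covering theorem which replaces the fixed point argument. Section 2 derives the maximum principle from it, and section 3 proves the converses. The results are as follows.

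1) For the dynamics of [1], which are measurable in $t$, and for measurable $\Theta$, the maximum condition holds almost everywhere on $\Theta$. It can fail on any set of positive measure outside $\Theta$. Thus the full principle holds for all problems if and only if $\Theta$ has full measure.

2) For dynamics piecewise continuous in $t$, null sets can suffice. The full principle holds if every interval is met by finitely many compact subsets of $\Theta$ with uniformly perfect product. When $\Theta$ is a countable union of homogeneous compact sets (defined in section 3), this condition is also necessary. For example, the Liouville numbers suffice, although their Hausdorff dimension is $0$, while some sets of dimension $1$ in every interval do not.

We have not found the question in the literature, and the usual foundations do not reach it. Quasiconvex families [1], [3], abundant families [4], [5] and packets of needles [6] all require continuous families of admissible controls. If $\Theta$ has no interior point, every such family may be constant (Theorem 5). Ekeland's method [7] requires a complete space of controls, which is not available either. The closest result we know is that of Bourdin and Trélat [8], obtained by Ekeland's method. It gives the maximum condition almost everywhere on a *closed* set of controlling times, when *all* bounded measurable controls on that set compete. It also gives conditions at the gaps, which have no counterpart here. In the present paper $\Theta$ need not be closed, and only finitely many switchings are used.

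Several ideas are borrowed from the theory of arithmetic sums. The first half of Theorem 1 adapts Steinhaus's argument [9]. The second half combines Graves's iteration [10] with the scale-by-scale method for sums of Cantor sets; see [11], [12], and, closest to our argument, Feng and Wu [13]. Here the mapping is nonlinear and no single factor need be uniformly perfect. The category argument in Theorem 4 follows the method of Kaufman [14]. The treatment of residual sets uses the alternating blocks of Erdős [15].

Besides standard real analysis, we need only two theorems of dimension theory, stated where they are used.

## 1. A covering theorem.

Finite-dimensional spaces carry the maximum norm $|\cdot|$, and $|\Lambda|_1$ is the dual norm of a row vector $\Lambda$. Lebesgue measure is denoted by mes.

A set $K$ is *$c$-perfect at the scale $\rho$* if for each $x\in K$ there is $x'\in K$ with $c\rho\le|x-x'|\le\rho$. A nonempty compact set is *uniformly perfect* if, for some $c>0$, it is $c$-perfect at all sufficiently small scales. With our norm, a product of nonempty sets is $c$-perfect at a given scale if and only if one of its factors is.

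Let $w_1,\dots,w_d\in R^k$, with $|w_\nu|\le1$, generate $R^k$ as a convex cone, and put $Wz=\sum z_\nu w_\nu$. For $Z=Z_1\times\dots\times Z_d\subset[-1,1]^d$ let

$$P(Z)=\{(a,b)\in Z\times Z:\ a_\nu\le b_\nu\text{ for all }\nu\}.$$

A mapping $\Phi$ is *$\eta$-close to $W$ on $P(Z)$* if

$$e(a,b)=\Phi(a,b)-W(b-a)$$

is bounded by $\eta$ and has Lipschitz constant at most $\eta$ on $P(Z)$. We consider two conditions.

(A) $\Phi$ is $\eta$-close to $W$ on $P(Z)$, each $Z_\nu$ is measurable, and $\operatorname{mes}([-1,1]\setminus Z_\nu)\le\eta$.

(B) $\Phi$ is $\eta$-close to $W$ on $P([-1,1]^d)$. Each $Z_\nu$ is dense in $[-1,1]$ and contains $K_\nu\cap[-1,1]$, where $K_\nu\subset R$ is closed and $0\in K_\nu$. There are $c,\kappa\in(0,1]$ with $d\ge32(k+1)/(c\kappa)^2$ such that, for all sufficiently small $\rho$,

$$(\forall\Lambda)\qquad\sum_{\nu\in S(\rho)}|\Lambda w_\nu|\ge\kappa d\,|\Lambda|_1,\tag{1}$$

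where $S(\rho)$ is the set of $\nu$ for which $K_\nu$ is $c$-perfect at the scale $\rho$.

**THEOREM 1.** *There is $\eta\in(0,1)$, depending only on $W$, such that under either (A) or (B) the set $\Phi(P(Z))$ contains every $y$ with $|y|\le\eta$.*

We begin by fixing the constants. Since $-\sum w_\nu$ is a nonnegative combination of the $w_\nu$, there are $\alpha\in R^d$ and $\delta>0$ with $W\alpha=0$ and $2\delta\le\alpha_\nu\le1/4$. Let $V$ be a linear right inverse of $W$, and choose $\eta$ so that

$$2\eta\|V\|\le\delta,\qquad(1+4^d)\,d\eta<1.\tag{2}$$

By McShane's formula and truncation, applied to each component, extend $e$ to $R^d\times R^d$ with the same bound and Lipschitz constant. Fix $y$ with $|y|\le\eta$.

**Lemma 1.1.** For each $b\in R^d$ there is a solution $a=a(b)$ of $W(b-a)+e(a,b)=y$, such that

$$\delta\le b_\nu-a_\nu(b)\le\tfrac12,\qquad|b-b'|\le2\,|a(b)-a(b')|.$$

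*Proof.* The mapping $a\mapsto b-\alpha-V(y-e(a,b))$ is a contraction, because $\eta\|V\|\le1/16$. Its fixed point $a(b)$ solves the equation, and $|b-a(b)-\alpha|\le\delta$. Subtracting the fixed point equations for $b$ and $b'$ gives

$$|a(b)-a(b')-(b-b')|\le\tfrac1{16}\max\{|a(b)-a(b')|,\ |b-b'|\},$$

which implies the last assertion.

The next lemma is a familiar rounding argument of Shapley–Folkman type.

**Lemma 1.2.** Let $z_1,\dots,z_d\in R^k$ satisfy $|z_\nu|\le\rho$ and $\sum|\Lambda z_\nu|\ge r|\Lambda|_1$ for all $\Lambda$. If $|z|\le r$, there are signs such that $|z-\sum\pm z_\nu|\le k\rho$.

*Proof.* By the separation theorem the polytope $\{\lambda\in[-1,1]^d:\sum\lambda_\nu z_\nu=z\}$ is nonempty. At a vertex, the $z_\nu$ with $|\lambda_\nu|<1$ are linearly independent, so there are at most $k$ of them. Round each of these $\lambda_\nu$ to a nearest sign.

*Proof of Theorem 1.* I. Assume (A). If $b\in[0,1]^d$, then $a(b)\in[-1,1]^d$. The points $b\in[0,1]^d$ outside $Z$ form a set of measure at most $d\eta$. The set $[-1,1]^d\setminus Z$ has measure at most $2^dd\eta$, and the inverse of $a(\cdot)$ has Lipschitz constant at most $2$. Hence the points $b\in[0,1]^d$ with $a(b)\notin Z$ form a set of outer measure at most $4^dd\eta$. By (2), some $b\in[0,1]^d$ lies in neither exceptional set. Then $(a(b),b)\in P(Z)$ and $\Phi(a(b),b)=y$.

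II. Assume (B). Take $\rho_0\le\delta/4$ so small that (1) holds for $\rho\le\rho_0$, and put $\rho_i=\rho_0(c\kappa/4)^i$. Let $x\in K_\nu$. If $\nu\in S(\rho_i)$, choose $x^{(i)}\in K_\nu$ with $c\rho_i\le|x^{(i)}-x|\le\rho_i$. Otherwise put $x^{(i)}=x$. The midpoint $\pi_{i,\nu}(x)=(x+x^{(i)})/2$ satisfies

$$|\pi_{i,\nu}(x)-x|\le\rho_i/2.\tag{3}$$

Put $b^0_\nu=\pi_{0,\nu}(0)$. By Lemma 1.1 and the density of $Z$, there is $a\in Z$ with

$$|a-a(b^0)|\le\delta/4,\qquad|y-\Phi(a,b^0)|\le d\rho_1/2.$$

This $a$ will not be changed. Note that $(a,b)\in P([-1,1]^d)$ whenever $|b-b^0|\le2\rho_0$, and that $\sum\rho_i\le2\rho_0$. We construct $b^1,b^2,\dots$ so that

$$b^i_\nu\in\pi_{i,\nu}(K_\nu),\qquad|b^i-b^{i-1}|\le\rho_{i-1},\qquad|y-\Phi(a,b^i)|\le d\rho_{i+1}/2.\tag{4}$$

Suppose $b^i_\nu=\pi_{i,\nu}(x_\nu)$ has been found. The two candidates for $b^{i+1}_\nu$ are $\pi_{i+1,\nu}(x_\nu^{(i)})$ and $\pi_{i+1,\nu}(x_\nu)$. By (3), both lie within $\rho_i$ of $b^i_\nu$. They can be written as $b^i_\nu+s_\nu\pm\Delta_\nu$, where

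$$|s_\nu|\le\rho_{i+1}/2,\qquad\big|\Delta_\nu-\tfrac12(x^{(i)}_\nu-x_\nu)\big|\le\rho_{i+1}/2.$$

Thus $|\Delta_\nu|\le\rho_i$ for all $\nu$, and $|\Delta_\nu|\ge c\rho_i/4$ for $\nu\in S(\rho_i)$. By (1),

$$\sum_\nu|\Lambda(\Delta_\nu w_\nu)|\ge d\rho_{i+1}|\Lambda|_1.$$

The vector $z=y-\Phi(a,b^i)-Ws$ has norm at most $d\rho_{i+1}$. Lemma 1.2 therefore gives signs with $|z-\sum\pm\Delta_\nu w_\nu|\le k\rho_i$, and we let them define $b^{i+1}$. The term $e$ changes by at most $\eta\rho_i$, so

$$|y-\Phi(a,b^{i+1})|\le(k+1)\rho_i\le d\rho_{i+2}/2,$$

by the lower bound on $d$. This completes the induction.

By (4), the points $b^i$ converge to some $b$ with $\Phi(a,b)=y$. By (3), $b_\nu\in K_\nu\cap[-1,1]\subset Z_\nu$. Q.E.D.

## 2. The maximum principle with restricted switching.

Let $\Omega\subset R^n$ be bounded and open. As in [1], $\mathcal B$ is the space of mappings $f(\sigma,t)$ from $\bar\Omega\times[0,1]$ into $R^n$ which are $C^1$ in $\sigma$, measurable in $t$, and satisfy $|f|+|f_\sigma|\le m(t)$ for an integrable $m$ depending on $f$. We write $f\in\mathcal B_c$ if $m$ can be taken constant and $f$ is continuous except at finitely many values of $t$.

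A family $F\subset\mathcal B$ is *$\Theta$-convex-under-switching* if

$$f^1,f^2\in F,\ \theta\in\Theta\quad\Longrightarrow\quad\chi_{[0,\theta]}f^1+\chi_{(\theta,1]}f^2\in F.$$

By induction, $F$ then admits any finite number of switchings at points of $\Theta$.

Let $A$ be the set of continuous $x:[0,1]\to\Omega$, with the uniform norm. Let $D$ be the set of $x\in A$ which solve $\dot x=f(x,t)$ for some $f\in F$. We are given a mapping $G:A\to R^k$, a closed convex cone $M\subset R^k$, and a trajectory $\bar x\in D$, corresponding to $\bar f\in F$, with $G(\bar x)\in M$. We call these data a *critical $\Theta$-system* if:

(I) $F$ is $\Theta$-convex-under-switching;

(II) $G$ is strictly differentiable at $\bar x$, that is, for a continuous linear mapping $G'$,
$$G(x)-G(x')-G'(x-x')=o(\|x-x'\|)\qquad\text{as }x,x'\to\bar x;$$

(III) $0\notin\operatorname{int}(G(D)-M)$.

Every $C^1$ mapping satisfies (II). Condition (III) is criticality in the sense of [1]. It holds when $\bar x$ minimizes $G_0$ on $D$ subject to $G_1(x)\in N$, where $N$ is a closed convex cone, if we take $G=(G_0-G_0(\bar x),G_1)$ and $M=R_-\times N$.

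Let $\dot\Gamma=\bar f_\sigma(\bar x(t),t)\Gamma$, with $\Gamma(0)$ the identity. Represent $G'$ by a matrix measure $\mu$ on $[0,1]$, and put

$$\Psi(t)=\Big(\int_{[t,1]}d\mu(s)\,\Gamma(s)\Big)\Gamma^{-1}(t),\qquad v_f(t)=\Psi(t)\,[f(\bar x(t),t)-\bar f(\bar x(t),t)].$$

The function $\Psi$ is bounded, and continuous outside a countable set. By variation of constants, for integrable $\phi$,

$$\dot z=\bar f_\sigma(\bar x,t)z+\phi\quad\Longrightarrow\quad G'z=\Psi(0)z(0)+\int_0^1\Psi\phi\,dt.\tag{5}$$

We say that *the maximum principle holds on* $T\subset[0,1]$ if there is a row vector $\Lambda\ne0$, nonnegative on $M$, such that

$$\Lambda G(\bar x)=0,\qquad\Lambda\Psi(0)=0,\qquad(\forall f\in F)\quad\Lambda v_f(t)\le0\ \text{ for almost all }t\in T.\tag{6}$$

For $T=[0,1]$, integration gives the *integral form* $\int_0^1\Lambda v_f\,dt\le0$ used in [1]. If $G$ depends only on $x(0)$ and $x(1)$, then $\psi(t)=\Lambda\Psi(t)$, $t>0$, is the usual adjoint function, and $\Lambda\Psi(0)=0$ is the transversality condition at $t=0$.

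Finally, $\Theta$ is *thick* if for each open interval $I\subset(0,1)$ there are compact sets $K_1,\dots,K_r\subset R$, with uniformly perfect product, such that $\emptyset\ne K_l\cap I\subset\Theta$ for all $l$. No uniformity with respect to $I$ is required.

**THEOREM 2.** *Consider a critical $\Theta$-system.*

*(a) If $\Theta$ is measurable, the maximum principle holds on $\Theta$.*

*(b) If $F\subset\mathcal B_c$ and $\Theta$ is thick, the maximum principle holds on $[0,1]$.*

We need the standard linearization in a two-point form. Fix $f^0=\bar f$ and $f^1,\dots,f^h\in F$, with a common bound $m$, and write $v_j=v_{f^j}$. For a pair $q=(\xi,u)$, with $\xi\in R^n$ and $u:[0,1]\to\{0,\dots,h\}$ measurable, let $x_q$ solve

$$\dot x=f^{u(t)}(x,t),\qquad x(0)=\bar x(0)+\xi.$$

Put $\bar q=(0,0)$ and

$$\operatorname{dist}(q,q')=|\xi-\xi'|+\int_{\{u\ne u'\}}m\,dt,\qquad L(q)=\Psi(0)\xi+\int_0^1v_{u(t)}(t)\,dt.$$

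**Lemma 2.1.** For $q$ near $\bar q$ the solution $x_q$ exists and belongs to $A$. As $q,q'\to\bar q$,

$$G(x_q)-G(x_{q'})-L(q)+L(q')=o(\operatorname{dist}(q,q')).$$

*Proof.* In a small tube about $\bar x$, each $f^j(\cdot,t)$ has Lipschitz constant at most $m(t)$. While $x=x_q$ and $x'=x_{q'}$ stay in the tube, Gronwall's lemma gives

$$|x(t)-x'(t)|\le2\exp\Big(\int_0^1m\,dt\Big)\operatorname{dist}(q,q').\tag{7}$$

Taking $q'=\bar q$ proves the first assertion. The difference $z=x-x'$ satisfies

$$\dot z=\bar f_\sigma(\bar x,t)z+(f^u-f^{u'})(\bar x,t)+\phi_1+\phi_2,$$

where

$$\phi_1=f^u(x,t)-f^u(x',t)-\bar f_\sigma(\bar x,t)z,\qquad\phi_2=(f^u-f^{u'})(x',t)-(f^u-f^{u'})(\bar x,t).$$

If $x$ and $x'$ are within $\rho$ of $\bar x$, then $\int|\phi_2|\le2\rho\operatorname{dist}(q,q')$, and

$$\int_0^1|\phi_1|\,dt\le\|z\|\Big(2\int_{\{u\ne0\}}m\,dt+\int_0^1\sup_{|\sigma-\bar x(t)|\le\rho}|\bar f_\sigma(\sigma,t)-\bar f_\sigma(\bar x(t),t)|\,dt\Big).$$

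By (7) and dominated convergence, both bounds are $o(\operatorname{dist}(q,q'))$. It remains to apply (5) and (II).

*Proof of Theorem 2.* Put $T=\Theta$ in case (a) and $T=[0,1]$ in case (b). Suppose that the maximum principle does not hold on $T$.

I. *Generators.* Call a vector *free* if it has the form

$$\Psi(0)\xi+\lambda G(\bar x)-p,\qquad\xi\in R^n,\ \lambda\ge0,\ p\in M.$$

Consider the convex cone generated by the free vectors and by the essential ranges on $T$ of all the functions $v_f$, $f\in F$. A nonzero $\Lambda$ which is nonpositive on this cone would be nonnegative on $M$ and would satisfy (6). Hence the cone is $R^k$, and finitely many of the generators, $w^1,\dots,w^h$, already generate it.

Multiplying $G$ by a positive constant, we may assume that $|w^j|\le1/2$. There is $\kappa_0\in(0,1/4]$ such that

$$(\forall\Lambda)\qquad\max_j\Lambda w^j\ge2\kappa_0|\Lambda|_1.\tag{8}$$

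If $w^j$ is not free, choose $f^j\in F$ so that $w^j$ lies in the essential range of $v_j$ on $T$. Then

$$E_j=\{t\in T:\ |v_j(t)-w^j|<\kappa_0\}$$

has positive measure. If $w^j$ is free, put $f^j=\bar f$. Fix a common bound $m$, constant in case (b).

II. *Instants.* We define indices $\nu=1,\dots,d$, each attached to a generator $j(\nu)$. If that generator is free, we call $\nu$ a *free index* and put

$$w_\nu=w^{j(\nu)}=\Psi(0)\xi_\nu+\lambda_\nu G(\bar x)-p_\nu.$$

Otherwise $\nu$ is a *needle index*. It receives an instant $\tau_\nu\in E_{j(\nu)}\cap(0,1)$, and we put $w_\nu=v_{j(\nu)}(\tau_\nu)$. All the instants are taken distinct, as follows.

In case (a), take one index for each $j$. Let $\tau_\nu$ be a density point of $\Theta$ and a Lebesgue point of both $v_{j(\nu)}$ and $m$.

In case (b), $v_j$ is continuous outside a countable set. So $E_j$ contains a point of continuity in $(0,1)$, and hence an open interval $I_j$. Let $K_{j,1},\dots,K_{j,r}$ be the sets which thickness provides for $I_j$. A factor with an isolated point is not $c$-perfect at any sufficiently small scale, so we may discard it. Each remaining set $K_{j,l}\cap I_j$ is then uncountable. After repeating factors and decreasing constants, the same $r$ and $c$ serve for all $j$. For free generators put $K_{j,l}=R$.

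Let $\kappa=\kappa_0/(hr)$. For each pair $(j,l)$ take $Q$ indices, with $Q$ so large that

$$d=hrQ\ge32(k+1)/(c\kappa)^2.$$

For a needle index belonging to $(j,l)$, let $\tau_\nu\in K_{j,l}\cap I_j$ be a point of continuity of $v_j$.

In both cases $|w_\nu-w^{j(\nu)}|\le\kappa_0$. Hence $|w_\nu|\le1$, and by (8) the $w_\nu$ generate $R^k$ as a convex cone. Let $\eta$ be given by Theorem 1.

III. *The mapping $\Phi$.* Take $\varepsilon>0$ so small that the windows $[\tau_\nu-\varepsilon,\tau_\nu+\varepsilon]$ are disjoint and lie in $(0,1)$, and in case (b) also in $I_{j(\nu)}$. For $(a,b)\in P([-1,1]^d)$ define $q=q(a,b)=(\xi,u)$ by

$$\xi=\varepsilon\sum_{\rm free}(b_\nu-a_\nu)\xi_\nu,\qquad u=j(\nu)\ \text{ on }(\tau_\nu+\varepsilon a_\nu,\ \tau_\nu+\varepsilon b_\nu]\ \text{ for needle indices }\nu,$$

and $u=0$ elsewhere. Then $q(a,b)\to\bar q$ uniformly as $\varepsilon\to0$. Put

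$$\Phi(a,b)=\frac{G(x_q)-G(\bar x)}{\varepsilon}+\sum_{\rm free}(b_\nu-a_\nu)(\lambda_\nu G(\bar x)-p_\nu).$$

Since $G(\bar x)\in M$, we have, as soon as $2\varepsilon\sum\lambda_\nu\le1$,

$$\varepsilon\Phi(a,b)\in G(x_q)-M.\tag{9}$$

The difference $e=\Phi-W(b-a)$ is

$$e(a,b)=\frac{G(x_q)-G(\bar x)-L(q)}{\varepsilon}+\sum_{\rm needle}\int_{a_\nu}^{b_\nu}\big(v_{j(\nu)}(\tau_\nu+\varepsilon s)-w_\nu\big)\,ds.\tag{10}$$

For measurable dynamics $e$ need not be Lipschitz, so we restrict its domain. For a needle index put

$$\varphi_\nu(s)=|v_{j(\nu)}(\tau_\nu+\varepsilon s)-w_\nu|+|m(\tau_\nu+\varepsilon s)-m(\tau_\nu)|.$$

Let $Y_\nu$ be the closed set of $s\in[-1,1]$ such that

$$(\forall s'\in[-1,1])\qquad\Big|\int_s^{s'}\varphi_\nu\Big|\le\frac{\eta}{8d}\,|s'-s|,$$

and let $Z_\nu=\{s\in Y_\nu:\tau_\nu+\varepsilon s\in\Theta\}$. For a free index let $Y_\nu=Z_\nu=[-1,1]$.

On $P(Y)$, where $Y=\prod Y_\nu$, the sum in (10) has Lipschitz constant at most $\eta/4$. Two of our controls differ only between corresponding ends of their needles. Therefore, on $P(Y)$,

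$$\operatorname{dist}(q(a,b),q(a',b'))\le C\varepsilon\,|(a,b)-(a',b')|,\qquad C=2\sum_{\rm free}|\xi_\nu|+2\sum_{\rm needle}(m(\tau_\nu)+1).$$

By Lemma 2.1, the first term of (10) also has Lipschitz constant at most $\eta/4$ when $\varepsilon$ is small. As $e(a,a)=0$, it follows that $\Phi$ is $\eta$-close to $W$ on $P(Y)$.

IV. *Conclusion.* In case (a), $\int_{-1}^1\varphi_\nu\to0$ as $\varepsilon\to0$. The Hardy–Littlewood maximal inequality gives $\operatorname{mes}([-1,1]\setminus Y_\nu)\to0$. Since $\tau_\nu$ is a density point of $\Theta$, the same holds for $Z_\nu$. Thus (A) is satisfied for small $\varepsilon$.

In case (b), $\varphi_\nu\to0$ uniformly, so $Y_\nu=[-1,1]$ for small $\varepsilon$. A thick set is dense, hence $Z_\nu$ is dense. Put $K_\nu=(K_{j,l}-\tau_\nu)/\varepsilon$ for a needle index belonging to $(j,l)$, and $K_\nu=R$ for a free index. For each small $\rho$, the set $S(\rho)$ contains at least $Q$ indices attached to each $j$. By (8),

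$$\sum_{\nu\in S(\rho)}|\Lambda w_\nu|\ge Q\kappa_0|\Lambda|_1=\kappa d\,|\Lambda|_1.$$

Thus (B) is satisfied.

If $(a,b)\in P(Z)$, all the jumps of $u$ lie in $\Theta$, so $x_q\in D$ by (I). Theorem 1 and (9) now show that $G(D)-M$ contains the ball of radius $\varepsilon\eta$ about $0$. This contradicts (III). Q.E.D.

## 3. Necessity of the conditions.

The converses rest on one test problem. Call $u$ *admissible* if it is a step function with values in $\{-1,0,1\}$ whose jumps lie in $\Theta$. Given a bounded measurable function $g$, not almost everywhere zero, consider in $\Omega=(-1,1)^2$ the problem

$$\dot x_1=gu,\qquad\dot x_2=|gu|,\qquad x_1(1)-x_1(0)=0,\qquad x_2(0)-x_2(1)\to\min.\tag{11}$$

Here $k=2$, $M=R_-\times\{0\}$, $G$ is linear, and we take $\bar u=0$, $\bar x=0$.

**Lemma 3.1.** Suppose that for every admissible $u$,

$$\int_0^1gu\,dt=0\quad\Longrightarrow\quad gu=0\ \text{ almost everywhere}.\tag{12}$$

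Then (11) is a critical $\Theta$-system. The maximum principle fails on every measurable set which meets $\{g\ne0\}$ in positive measure. Its integral form fails as well.

*Proof.* By (12), every feasible control has cost $0$, so $\bar u$ is optimal. A multiplier $\Lambda=(\lambda_0,\lambda_1)$ has $\lambda_0\le0$. For the controls $u\equiv\pm1$ we find

$$\Lambda v_f=|\lambda_0|\,|g|\pm\lambda_1g.$$

If both expressions are nonpositive at a point where $g\ne0$, then $\Lambda=0$. The same follows if both integrals are nonpositive, because $\int g\ne0$ by (12).

**THEOREM 3.** *Let $\Theta,T\subset(0,1)$ be measurable. The maximum principle holds on $T$ for every critical $\Theta$-system if and only if $\operatorname{mes}(T\setminus\Theta)=0$.*

*Proof.* Sufficiency is Theorem 2(a). Conversely, let $E\subset T\setminus\Theta$ be a compact set of positive measure. For $\theta\in\Theta$, the set $E\cap(\theta,1]$ depends only on the component of $R\setminus E$ containing $\theta$. Hence the admissible controls give only countably many functions $u\chi_E$.

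For each of these functions which is not almost everywhere zero, the entire function $s\mapsto\int_Ee^{st}u(t)\,dt$ is not identically zero. Choose a real $s$ outside all the corresponding zero sets. Then $g=e^{st}\chi_E$ satisfies (12), and Lemma 3.1 applies. Q.E.D.

We turn to piecewise continuous dynamics. A nonempty compact set $K\subset R$ is *homogeneous* if there is $C\ge1$ with the following property: whenever $\rho>0$ is the distance between two points of $K$, each point of $K$ has a point of $K$ at a distance between $\rho/C$ and $C\rho$. Finite sets and uniformly perfect sets are homogeneous. Further examples appear in Remark 3.2.

**THEOREM 4.** *Let $\Theta=(0,1)\cap\bigcup_{l\ge1}K_l$, where the $K_l$ are homogeneous compact sets. The following are equivalent:*

*(i) the maximum principle holds on $[0,1]$ for every critical $\Theta$-system with $F\subset\mathcal B_c$;*

*(ii) for each open interval $I\subset(0,1)$, some finitely many of the $K_l$ that meet $I$ have a uniformly perfect product;*

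*(iii) $\Theta$ is thick.*

*If they fail, there is a counterexample of the form (11) with $g$ continuous.*

*Proof.* Plainly (ii) implies (iii), and (iii) implies (i) by Theorem 2(b). Suppose that (ii) fails for $I=(t',t'')$. Let $X$ be the Banach space of continuous functions on $[0,1]$ which vanish outside $I$. We show that a residual set of $g\in X$ satisfies (12).

I. A *cell* is specified by the following data:

- values $u_0,\dots,u_r\in\{-1,0,1\}$, not all zero, with $u_{i-1}\ne u_i$;
- disjoint closed intervals $J_1<\dots<J_r$ in $I$, with rational ends;
- indices $l_1,\dots,l_r$ with $K_{l_i}\cap J_i\ne\emptyset$.

It consists of the step functions on $I$ with these successive values and with jumps $\theta_i\in K_{l_i}\cap J_i$. There are countably many cells. They contain the restriction to $I$ of every admissible control which is not almost everywhere zero on $I$.

A cell is compact in $L^1(I)$. Hence the set of $g\in X$ with $\int gu\ne0$ for all $u$ in the cell is open. By Baire's theorem it suffices to prove that this set is dense. This is clear for $r=0$, so let $r\ge1$.

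II. Fix $g\in X$ and $\delta>0$, and choose $c\in(0,1/2)$ with $4r\|g\|c<\delta$. Let $C$ be a homogeneity constant for all the $K_{l_i}$. Their product is not uniformly perfect. So there are arbitrarily small $\rho$ such that none of them is $(c/C^2)$-perfect at the scale $C\rho$. By homogeneity, none of them contains two points at a distance in $[c\rho,\rho]$.

The relation $|\theta-\theta'|<c\rho$ is therefore an equivalence on each $K_{l_i}\cap J_i$. Its classes, which we call clusters, have diameter at most $c\rho$ and lie at least $\rho$ apart. For small $\rho$, clusters in different intervals $J_i$ also lie at least $\rho$ apart, and all clusters lie at least $\rho$ from $t'$ and $t''$.

III. Put $\gamma(t)=\int_0^tg$ and $\lambda=\delta\rho$. For $u$ in the cell,

$$\int_Igu\,dt=\sum_{i=1}^r(u_{i-1}-u_i)\gamma(\theta_i)+u_r\gamma(t'').\tag{13}$$

Define $\zeta_1$ by $(u_0-u_1)\zeta_1+u_r\gamma(t'')=\lambda/2$, and put $\zeta_i=0$ for $i\ge2$. To each cluster in $J_i$ assign the constant in $[0,\lambda)$ which, added to the value of $\gamma$ at the left end of the cluster, gives a number in $\zeta_i+\lambda\mathbb Z$.

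By the separation of the clusters, there is a $C^1$ function $\omega$, compactly supported in $I$, which equals the assigned constant on each cluster and satisfies $|\dot\omega|\le2\lambda/\rho=2\delta$. The coefficients $u_{i-1}-u_i$ are integers of modulus at most $2$. So (13), applied to $g+\dot\omega$, shows that $\int_I(g+\dot\omega)u\,dt$ lies within

$$2r\|g\|c\rho<\lambda/2$$

of the set $\lambda/2+\lambda\mathbb Z$. This integral is therefore nonzero for every $u$ in the cell. Density follows, and Lemma 3.1 completes the proof. Q.E.D.

The abstract multiplier rule of [1] allows $G$ to be merely continuous, with a derivative at $\bar x$. Our last theorem shows that the families considered here can fall outside the scope of that rule, and that (II) cannot be weakened in this way.

**THEOREM 5.** *Suppose that $\Theta$ has no interior point, and let $F$ be the family of (11) with $g=1$.*

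*(a) Every mapping of a simplex into $F$ which is continuous for the norm $\sup|\int_{t'}^{t''}f\,dt|$ of [1] is constant. In particular, $F$ is not quasiconvex in the sense of [1].*

*(b) There is a continuous $G:A\to R^2$, Fréchet differentiable at $\bar x$, for which (III) holds and the integral form of the maximum principle fails.*

*Proof.* We use two facts about separable metric spaces [16, Theorems 1.3.1 and 1.2.11]. First, a space which is a countable union of closed zero-dimensional subsets is zero-dimensional. Second, if $E$ is a zero-dimensional subspace, any two disjoint closed sets have disjoint open neighbourhoods whose union contains $E$.

Let $E\subset C[0,1]$ be the set of primitives $y_u(t)=\int_0^tu$ of admissible controls. Fix successive values with $u_{i-1}\ne u_i$, and disjoint closed rational intervals $J_i\subset(0,1)$ for the jumps. The mapping $(\theta_i)\mapsto y_u$ embeds $\prod J_i$ as a compact set. This set meets $E$ exactly in the image of $\prod(\Theta\cap J_i)$, which is zero-dimensional or empty. Hence $E$ is zero-dimensional. Since $y_u$ depends continuously on the corresponding element of $F$ and determines it, (a) follows.

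In $C[0,1]\setminus\{0\}$ consider the disjoint closed sets

$$B^\pm=\{y:\ \pm y(1)\ge\|y\|^2\}.$$

Choose disjoint open neighbourhoods $U^\pm$ of them which cover $E\setminus\{0\}$. Let $\phi$ be a continuous function on $C[0,1]\setminus\{0\}$, with values in $[0,1]$, equal to $1$ on $B^+\cup B^-$ and positive exactly on $U^+\cup U^-$. Define

$$H(y)=\pm\phi(y)\max\{\pm y(1),\ \|y\|^2\}\qquad\text{for }y\in U^\pm,$$

and $H=0$ elsewhere. Then $|H(y)-y(1)|\le2\|y\|^2$, the function $H$ is continuous, and $H\ne0$ on $E\setminus\{0\}$.

Replace the constraint in (11) by $H(x_1-x_1(0))=0$. Now $\bar u=0$ is the only feasible control, so (III) holds. The derivative $G'$ is unchanged. As $\int g=1$, the computation in Lemma 3.1 excludes every multiplier. Q.E.D.

**Remark 3.1.** Every residual set $\Theta$ is thick. Indeed, let $\Theta\supset\bigcap U_j$, where the $U_j$ are dense, open and decreasing. Fix in $I$ a closed dyadic interval $J$ of generation $n_0$. Choose $n_j\ge n_{j-1}+2$ so that each dyadic subinterval of $J$ of generation $n_{j-1}$ contains a closed dyadic interval of generation $n_j$ lying in $U_j$. Mark one such interval in each.

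Let $K_1$ consist of the limits of nested dyadic sequences starting from $J$ which pass to the marked interval for every odd $j$. Define $K_2$ likewise with even $j$. Both are compact subsets of $\Theta\cap I$. If $n_{j-1}\le n\le n_j-2$, one of the two sets has two unrestricted digits after generation $n$, so it is $\frac14$-perfect at the scale $2^{-n}$. Of any two consecutive integers $\ge n_0$, at least one is such an $n$. Hence $K_1\times K_2$ is uniformly perfect. In particular, Theorem 2(b) applies to the Liouville numbers.

**Remark 3.2.** For an infinite set $S$ of positive integers let

$$K_S=\Big\{\sum_{j\in S}\epsilon_j2^{-j}:\ \epsilon_j\in\{0,1\}\Big\},\qquad\Theta_S=(K_S+\mathbb Q)\cap(0,1).$$

Each point of $K_S$ has another at distance $2^{-j}$, for every $j\in S$. If $i<j$ are consecutive elements of $S$, no distance $\rho$ in $K_S$ satisfies $2^{1-j}<\rho<2^{-i-1}$. So $K_S$ is homogeneous, and it is uniformly perfect exactly when $S$ has bounded gaps.

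By Theorem 4, *the maximum principle holds for all critical $\Theta_S$-systems with $F\subset\mathcal B_c$ if and only if $S$ has bounded gaps.* The Hausdorff dimension of $K_S$ is the lower density of $S$. Thus the principle can fail when $\Theta_S$ has dimension $1$ in every interval. Moreover, if $S$ and its complement $S'$ both have unbounded gaps, the principle fails for $\Theta_S$ and for $\Theta_{S'}$, but holds for their union.

**Remark 3.3.** If $F\subset\mathcal B_c$ and $\Theta$ is measurable with positive measure in every interval, Theorem 2(a) already gives the principle on $[0,1]$. Indeed, the inequality in (6) extends to all points of continuity of $v_f$. Hence the complement of a Cantor set of positive measure suffices for $\mathcal B_c$, although by Theorem 3 it does not suffice for $\mathcal B$. For $\mathcal B_c$ we have proved a necessary and sufficient condition only for the sets of Theorem 4, and we do not know one for arbitrary $\Theta$.
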